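# An Exact Algorithm for Multicriteria Compromise Problems in $p^{O(k)}m^{O(1)}$ Arithmetic Operations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper deals with minimizing a weighted $l_p$-distance, or a convex polynomial of degree at most $p$, of $k$ linear criteria over a polyhedron with $m$ nonnegative variables. Here $p\ge 2$ is an integer. We give a deterministic algorithm that finds an exact optimal solution, in algebraic form, with $p^{O(k)}m^{O(1)}$ arithmetic operations and comparisons for arbitrary real data. It uses the recent strongly polynomial algorithm for linear programming as a subroutine. For fixed $p$, the bound is polynomial up to $k=O(\log m)$ criteria. If the $\tau$-conjecture of Shub and Smale holds, this range is best possible for every fixed $p\ge3$, even for circulations. Only operations are counted, and no bound on the length of intermediate numbers is claimed.

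## 1. Introduction

A decision maker who cannot reach the aspiration levels $q_1,\dots,q_k$ of $k$ criteria is commonly offered the feasible decision whose outcome is nearest to them. Suppose that the criteria are the rows of a $k\times m$ matrix $C$, and that the feasible set is
$$X=\{x\in R^m \mid Ax=b,\ x\ge0\},$$
where $A$ has at most $m$ rows. We study the *multicriteria compromise problem*

$$\text{MCP: minimize } \Phi(x)=\Psi(Cx)\ \text{ subject to } x\in X, \tag{1}$$

$$\Psi(y)=\sum_{i=1}^k\alpha_i|y_i-q_i|^p+g(y). \tag{2}$$

Here $p\ge2$ is an integer, $\alpha_i\ge0$, and $g$ is a convex polynomial on $R^k$ of degree at most $p$, given by the full list of its coefficients. All data are arbitrary real numbers. The case $g=0$ is the weighted $l_p$-distance.

Katoh [10] treated two criteria over the circulations of a network. Using the parametric search of Megiddo [12], he minimized both the maximum of two weighted criteria and their $l_p$-distance from the aspiration point, with a number of operations depending only on the size of the network. The question behind his paper is the complexity of such problems for more criteria and for general feasible sets.

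For the maximum, the problem over a polyhedron is a linear program, and linear programming now has a strongly polynomial algorithm [14]. We use it in the following form.

**Theorem A** (Li, Tang and Fang [11, Theorem 1]). *A linear program with real data can be solved by a deterministic algorithm whose number of arithmetic operations and comparisons is polynomial in the numbers of variables and constraints. It returns an optimal solution, or a certificate of unboundedness or infeasibility.*

This does not settle the nonlinear problem. Multidimensional parametric search [2, 6, 13, 18] handles a fixed number of parameters, but the exponent of its running time grows with that number. Algorithms for convex programs in fixed dimension [5] need the facets of the outcome set $CX$, and there can be exponentially many even for two criteria on a network [16]. The strongly polynomial algorithms of Végh [20] and of Cui, Li and Miao [7] require a separable quadratic objective and a constraint matrix with small entries.

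Our main result (Theorems 1 and 2) is that **Problem MCP can be solved exactly with $p^{O(k)}m^{O(1)}$ arithmetic operations and comparisons**, where the implied constants are absolute. For fixed $p$, Katoh's two criteria can thus be replaced by $O(\log m)$ criteria, and his network by any polyhedron. Theorem 3 shows, assuming the $\tau$-conjecture, that $2^{\Omega(k)}$ operations are necessary for every fixed $p\ge3$, already on a network with two vertices.

The optimum is usually irrational, so we return it in terms of specified real roots of explicit polynomials. Hochbaum's impossibility result [8] concerns numerical approximations and does not apply to this form of output. Of the three conditions for strong polynomiality listed in [10], we establish the two on operations but not the one on bit length. The reason is that Theorem A is applied here to algebraic data, while its bit bound is stated for rational data. The exponent of $m$ is large, and we do not improve the running time of [10] for $k=2$.

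Several ingredients come from earlier work.

- The functions $u_e$ below are the max central path of Allamigeon et al. [3].
- The weighted least squares step is related to that of Vavasis and Ye [19].
- Iterates are stored as in simplicial decomposition [9], and their local improvement resembles iterative refinement for $l_p$-regression [1].
- Lemma 6 is in the spirit of Goemans' lemma on geometrically decreasing subset sums (see [15]) and of the counting of subdeterminant magnitudes in [11, 14].
- The lower bound adapts the path argument of Shub and Smale [17].

Section 2 proves the basic lemmas. Section 3 explains the idea of the algorithm, and Section 4 describes it and bounds the number of rounds. Section 5 counts the operations. Section 6 treats unbounded polyhedra and gives the lower bound.

## 2. Basic Concepts and Properties

Until Section 6 we assume that $X$ is nonempty and bounded. By linear programming and elimination, we may also assume that no variable vanishes identically on $X$ and that $A$ has full row rank. Let $N$ be the number of real numbers in the data, so that $\max\{m,k,p\}\le N\le p^{O(k)}m^2$. Logarithms are to base 2.

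For $z,x\in R^m$ define
$$\ell_z(x)=\Phi(z)+\nabla\Phi(z)^T(x-z),\qquad D_z(x)=\Phi(x)-\ell_z(x)\ge0 .$$

Let $\Phi^*$ be the optimal value. The *gap* of $x\in X$ is $\Phi(x)-\Phi^*$. Let $x^*$ be the optimal solution of least Euclidean norm. By the Kuhn–Tucker conditions, there is a vector $s\ge0$ such that $s^Tx^*=0$ and $\nabla\Phi(x^*)-s$ lies in the row space of $A$. Let $s^*$ be such a vector of least norm. Then
$$\Phi(x)-\Phi^*=s^{*T}x+D_{x^*}(x)\quad\text{whenever } Ax=b. \tag{3}$$

For $\mu>0$ and $e=1,\dots,m$, let
$$u_e(\mu)=\max\{x_e\mid x\in X,\ \Phi(x)\le\Phi^*+\mu\},\qquad v_e(\mu)=\mu/u_e(\mu). \tag{4}$$

**Lemma 1.** *The functions $u_e$ and $v_e$ are positive and nondecreasing, and they satisfy $u_e(\mu)\ge x_e^*$ and $v_e(\mu)\ge s_e^*$.*

**Proof.** The function $u_e$ is concave, nondecreasing and at least $x_e^*\ge0$. It is positive for large $\mu$. Hence it is positive for all $\mu>0$, and $u_e(\mu)/\mu$ is nonincreasing. By (3), a feasible $x$ of gap at most $\mu$ has $s_e^*x_e\le\mu$. □

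We use the following integers:
$$\gamma=128p^4,\quad \kappa=k\gamma(2\gamma^2)^k,\quad H=4\gamma\kappa^2,\quad K=\gamma(4\kappa)^p,\quad M=1+8\gamma HK. \tag{5}$$
Both $H$ and $\log M$ are at most $p^{O(k)}$. The next two lemmas do not use the boundedness of $X$.

**Lemma 2.** *Let $z,x\in R^m$ and $\varphi(t)=D_z(z+t(x-z))$.*

(i) *$\varphi(t)\le\gamma t^2\min\{D_z(x),D_x(z)\}$ for $-1/p^2\le t\le1$.*

(ii) *$\varphi(t)\le\gamma(4t)^pD_z(x)$ for $t\ge1$.*

(iii) *If $D_z(x)=0$, then $\varphi$ vanishes identically.*

**Proof.** By (2), we have $\varphi''=\sum_j|P_j|$ for finitely many polynomials $P_j$ of degree at most $p-2$. Also $\varphi(0)=\varphi'(0)=0$, and
$$D_z(x)=\int_0^1(1-t)\varphi''(t)\,dt,\qquad D_x(z)=\int_0^1t\,\varphi''(t)\,dt .$$

Let $B_j=\max_{[0,1]}|P_j|$ and $B=\sum_jB_j$. Markov's inequality gives $|P_j'|\le2p^2B_j$ on $[0,1]$. Hence $|P_j|\ge B_j/2$ on a subinterval of length $1/(4p^2)$. The integrals of $t$ and of $1-t$ over this subinterval are at least $1/(32p^4)$. Therefore
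$$B\le64p^4\min\{D_z(x),D_x(z)\},$$
which proves (iii).

Outside $[0,1]$ we have $|P_j(t)|\le B_j|T_{p-2}(2t-1)|$, where $T_n$ is the Chebyshev polynomial. Thus $\varphi''\le B\cosh2\le4B$ on $[-1/p^2,1]$, and $\varphi''\le(4t)^{p-2}B$ on $[0,t]$ for $t\ge1$. Integrating twice gives (i) and (ii). □

**Lemma 3.** *Given $z\in R^m$ and $\sigma>0$, one can construct a polyhedron $Q(z,\sigma)$, by adding at most $2k$ inequalities to $X$, with the following properties.*

(i) *Every $x\in X$ with $D_z(x)\le\sigma$ belongs to $Q(z,\sigma)$.*

(ii) *Every $x\in Q(z,\sigma)$ satisfies $D_z(x)\le K\sigma$, and $D_z(z+t(x-z))\le\gamma\kappa^2t^2\sigma$ for $0\le t\le1/\kappa$.*

*The construction takes $N^{O(1)}$ operations and at most $k$ extractions of a real root of a univariate polynomial of degree at most $p$.*

**Proof.** For $h\in R^k$ put $\psi(h)=\Psi(Cz+h)-\Psi(Cz)-\nabla\Psi(Cz)^Th$, so that $D_z(x)=\psi(Cx-Cz)$. The set $E=\{h\mid\psi(h)\le\sigma\}$ is closed and convex, and has the origin in its interior. Its gauge $\|h\|=\inf\{t>0\mid h\in tE\}$ is subadditive and positively homogeneous. Lemma 2 applies to $\Psi$ itself, and part (i) with $t=-1/\gamma$ gives $\|-h\|\le\gamma\|h\|$.

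Start with $L_1=R^k$. Given the subspace $L_j$, evaluate $\psi$ on a basis of it. If all values are zero, stop. In that case $\psi$ vanishes on $L_j$, by Lemma 2(iii) and convexity.

Otherwise, take a basis vector with a positive value and let $a_j$ be its positive multiple with $\psi(a_j)=\sigma$. Along a ray, $\psi$ has at most $k+1$ polynomial pieces, so this needs one root extraction. Put
$$\lambda_j(h)=\frac{\nabla\psi(a_j)^Th}{\nabla\psi(a_j)^Ta_j},\qquad L_{j+1}=L_j\cap\ker\lambda_j .$$
By convexity, the denominator is at least $\sigma$, and $\lambda_j\le1$ on $E$. Hence $|\lambda_j(h)|\le\gamma\|h\|$ for all $h$. The process stops at some $L_{n+1}$ with $n\le k$.

For $h\in R^k$ define $h_1=h$, $t_j(h)=\lambda_j(h_j)$ and $h_{j+1}=h_j-t_j(h)a_j\in L_{j+1}$. Each $t_j$ is linear, and
$$\|h_{j+1}\|\le\|h_j\|+\gamma|t_j(h)|\le2\gamma^2\|h_j\| .$$
Since also $\|h_{n+1}\|=0$, we obtain
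$$|t_j(h)|\le(2\gamma^2)^k\|h\|,\qquad \|h\|\le\gamma\sum_j|t_j(h)| .$$

Let $Q(z,\sigma)$ consist of the $x\in X$ with $|t_j(Cx-Cz)|\le(2\gamma^2)^k$ for all $j$. The first inequality gives (i). For $x\in Q(z,\sigma)$, the second gives $\|Cx-Cz\|\le\kappa$. Thus $x'=z+(x-z)/\kappa$ has $D_z(x')\le\sigma$, and Lemma 2 applied to $z$ and $x'$ gives (ii). □

The auxiliary linear program used by the algorithm is
$$P(z,\sigma):\ \text{minimize } \ell_z(x)\ \text{ subject to } x\in Q(z,\sigma). \tag{6}$$

**Lemma 4.**

(i) *If $D_z(x^*)\le\sigma$, then $P(z,\sigma)$ is feasible and its optimal solutions have gap at most $K\sigma$.*

(ii) *Let $z\in X$ have gap $\mu\ge\sigma$, and let $x$ solve $P(z,\sigma)$. Then $\Phi(z+2(x-z)/H)\le\Phi(z)-\sigma/H$.*

(iii) *Let $z\in X$ have gap $\mu>0$, and let $\mu\le\bar\mu\le2H\mu$. Then*
$$\bar u_e=\max\{x_e\mid x\in Q(z,4\gamma\bar\mu),\ \ell_z(x)\le\Phi(z)\} \tag{7}$$
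*satisfies $u_e(\mu)\le\bar u_e\le Mu_e(\mu)$.*

**Proof.** (i) We have $x^*\in Q(z,\sigma)$. An optimal $x$ therefore satisfies
$$\Phi(x)\le\ell_z(x)+K\sigma\le\ell_z(x^*)+K\sigma\le\Phi^*+K\sigma .$$

(ii) Let $d=D_z(x^*)$, so that $\Phi(z)-\ell_z(x^*)=\mu+d$. Put $x'=z+\frac{\sigma}{\mu+d}(x^*-z)\in X$. Then $\ell_z(x')=\Phi(z)-\sigma$, and $D_z(x')\le\sigma$ by convexity. Hence $\ell_z(x)\le\Phi(z)-\sigma$. For $t=2/H$, Lemma 3(ii) gives
$$\Phi(z+t(x-z))\le\Phi(z)-t\sigma+\gamma\kappa^2t^2\sigma=\Phi(z)-\sigma/H .$$

(iii) Let $x\in X$ satisfy $\Phi(x)\le\Phi(z)$, and put $d=D_z(x)$. Then $\ell_z(x)\le\Phi(z)-d$. For $t=1/(2\gamma)$, Lemma 2(i) gives
$$\Phi^*\le\Phi(z+t(x-z))\le\Phi(z)-td+\gamma t^2d=\Phi(z)-d/(4\gamma).$$
Thus $d\le4\gamma\mu$, and $x$ is feasible in (7). This proves $u_e(\mu)\le\bar u_e$.

Conversely, a point feasible in (7) has gap at most $\mu+4\gamma K\bar\mu\le M\mu$. Since $v_e$ is nondecreasing, $u_e(M\mu)\le Mu_e(\mu)$. □

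The next lemma supplies a point $z$ for Lemma 4(i) by solving a problem without inequalities. This point need not be feasible.

**Lemma 5.** *Let $w>0$ and $\sigma>0$ satisfy $x^*\le w$ and $w^Ts^*\le\sigma$. Let $z$ be the solution of*
$$\text{minimize } \Phi(x)+\sigma\sum_e(x_e/w_e)^2\ \text{ subject to } Ax=b. \tag{8}$$
*Then $D_z(x^*)\le2\gamma m\sigma$.*

**Proof.** Let $r$ be the Euclidean norm of $(z_e/w_e)_e$. Then $s^{*T}z\ge-\sigma r$. Comparing $z$ with $x^*$ in (8) and using (3), we get
$$D_{x^*}(z)-\sigma r+\sigma r^2\le m\sigma .$$
Hence $D_{x^*}(z)\le(m+\tfrac14)\sigma$. Now apply Lemma 2(i) with $t=1$. □

A *state* is a nonempty set $V$ of at most $k+1$ vertices of $X$, each recorded by a basis. Let $z(V)$ be a minimizer of $\Phi$ on the convex hull of $V$, and write
$$\Phi(V)=\Phi(z(V)),\qquad \mu(V)=\Phi(V)-\Phi^* .$$

Any $x\in X$ can be written, by linear algebra, as a convex combination of vertices. Carathéodory's procedure reduces their number to at most $k+1$ without changing $Cx$. This gives a state $[x]$ with $\Phi([x])\le\Phi(x)$. In particular, $\Phi^*$ is the value of a state.

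A *landmark* is a well-defined number of one of the forms
$$\frac{\Phi(V_1)-\Phi(V_2)}{\Phi(V_3)-\Phi(V_4)},\qquad\frac{u_e(\mu(V_1))}{x_e^*},\qquad\frac{v_e(\mu(V_1))}{s_e^*}, \tag{9}$$
where the $V_i$ are states. There may be exponentially many landmarks. They all depend on only $N$ real parameters, however, and this restricts their magnitudes.

**Lemma 6.** *There is a bound $\nu=N^{O(1)}$, independent of the values of the data, with the following property. Every sequence of landmarks with $\xi_1\ge2$ and $\xi_{j+1}\ge\xi_j^2$ for all $j$ has at most $\nu$ terms.*

**Proof.** We use the following consequence of quantifier elimination [4, Theorem 14.16]. Consider a prenex formula over the reals with $O(1)$ quantifier blocks and integer coefficients. Suppose that the numbers of its variables and polynomials, their degrees and their coefficient lengths are $N^{O(1)}$. Then it is equivalent to a quantifier-free formula whose integer polynomials have degree and coefficient length at most some $\Delta=2^{N^{O(1)}}$.

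Fix the bases and the index $e$ occurring in a landmark. The statement "this landmark has the value $\xi$ for the data $\omega\in R^N$" is a formula of the above kind. Indeed, the vertices are defined by linear equations. The quantities $\Phi(V)$, $\Phi^*$, $x^*$, $s^*$ and $u_e$ are then defined by minimizations and maximizations nested to bounded depth. Add the clause that $\xi$ is the only value satisfying the statement. The formula now defines a partial semialgebraic function on $R^N$.

Take any $N+1$ landmarks $\eta_0,\dots,\eta_N$. Their functions together define a partial map from $R^N$ to $R^{N+1}$. Its image $Z$ is semialgebraic of dimension at most $N$, so it has empty interior. The set $Z$ is again defined by a formula of the above kind, since the quantifier blocks of the $N+1$ conjuncts can be merged.

Consider the quantifier-free description of $Z$. Some nonzero polynomial $F$ in it vanishes at $(\eta_0,\dots,\eta_N)$, since otherwise $Z$ would contain a neighborhood of this point.

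Put $\Gamma=4(N+2)\Delta$, and suppose that
$$\log\eta_0\ge\Gamma,\qquad\log\eta_i\ge\Gamma\log\eta_{i-1}\quad(1\le i\le N). \tag{10}$$
Order the monomials of $F$ lexicographically, starting from the last variable. Compare the largest one with any other, and let $i$ be the highest index at which their exponents differ. The logarithm of the ratio of their values is at least
$$\log\eta_i-\Delta\sum_{j<i}\log\eta_j\ge(1-N\Delta/\Gamma)\log\eta_i\ge\Gamma/2 .$$
The leading coefficient is a nonzero integer. The absolute values of the other coefficients sum to at most $2^\Delta(\Delta+1)^{N+1}<2^{\Gamma/2}$. So $F$ cannot vanish at this point, and (10) is impossible.

Let $n=\lceil\log\Gamma\rceil$ and $\nu=(N+1)n$. If a sequence as in the lemma had more than $\nu$ terms, then $\eta_i=\xi_{1+(i+1)n}$ would satisfy (10). □

## 3. The Outline of the Algorithm

Lemma 6 gives no bound on how often the gap can be halved. It does bound how often a landmark can be squared. We therefore arrange that each round either squares one landmark or brings another below its square root.

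The algorithm keeps a current state of gap $\mu$ and an earlier *reference state* of gap $\mu_0\ge\mu$. It predicts that the bounds (4) will shrink once more by the factors by which they have shrunk since the reference state:
$$\hat u_e=\frac{u_e(\mu)^2}{u_e(\mu_0)},\qquad\hat v_e=\frac{v_e(\mu)^2}{v_e(\mu_0)},\qquad\hat\mu=\hat u_e\hat v_e=\frac{\mu^2}{\mu_0}. \tag{11}$$
Two cases are possible.

**Case 1.** $x^*\le2\hat u$ and $s^*\le2\hat v$. Then Lemma 5 applies with $w$ comparable to $\hat u$ and $\sigma$ comparable to $\hat\mu$. Lemma 4(i) yields a feasible point whose gap is at most a known multiple of $\hat\mu$. Local improvements bring the gap down to $\hat\mu/2$, and the landmark $\mu_0/\mu$ has then been at least squared.

**Case 2.** Case 1 does not hold. Call the functions $u_e(\cdot)/x_e^*$ with $x_e^*>0$, and $v_e(\cdot)/s_e^*$ with $s_e^*>0$, the *error ratios*. There are at most $m$ of them, since $x_e^*s_e^*=0$. By Lemma 1, they are nondecreasing and at least 1. A violated inequality of Case 1 says exactly that some error ratio $\mathcal R$ satisfies
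$$\mathcal R(\mu_0)>2\mathcal R(\mu)^2. \tag{12}$$

A wrong prediction thus proves that an error ratio has already dropped below its square root. The algorithm need not know which one. It makes the current state the new reference state and continues.

## 4. Description and Analysis of the Algorithm

The first procedure estimates the gap of a state and removes a fixed fraction of it. It searches for the right $\sigma$ in Lemma 4(ii) by the same kind of extrapolation.

**Procedure IMPROVE**

**Input:** A state $V$.

**Output:** A state $V^+$ and a number $\bar\mu(V)$, unless $z(V)$ is optimal.

**Step 0:** [Optimality test]. Let $z=z(V)$, and find a vertex $x$ of $X$ minimizing $\ell_z$. If $\ell_z(x)\ge\Phi(z)$, output $z$ as optimal and halt the entire algorithm. Otherwise let $x'$ minimize $\Phi$ on the convex hull of $V\cup\{x\}$. Set $W=[x']$ and $a=a_0=\Phi(V)-\Phi(W)>0$.

**Step 1:** [Trial]. Let $\sigma=2Ha^2/a_0$. Find an optimal solution $x$ of $P(z,\sigma)$, and set $W'=[z+2(x-z)/H]$.

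**Step 2:** [Acceptance]. If $\Phi(V)-\Phi(W')\ge\sigma/H$, set $W=W'$ and $a=\Phi(V)-\Phi(W)$, and go to Step 1.

**Step 3:** [Reset]. If $a>a_0$, set $a_0=a$ and go to Step 1. Otherwise return $V^+=W$ and $\bar\mu(V)=2Ha$. □

**Lemma 7.** *IMPROVE halts in Step 0 if and only if $\mu(V)=0$. Otherwise it returns after $O(\nu(\nu+\log H))$ trials, with*
$$\mu(V)\le\bar\mu(V)\le2H\mu(V),\qquad\mu(V^+)\le\Big(1-\frac1{2H}\Big)\mu(V). \tag{13}$$

**Proof.** Step 0 is the first-order optimality test. Suppose that $\mu=\mu(V)>0$. We always have $a_0\le a\le\mu$. By Lemma 4(ii), Step 3 is reached only if
$$\mu<2Ha^2/a_0. \tag{14}$$
On return $a=a_0$, so $a\le\mu<2Ha$. This gives (13).

An acceptance replaces the landmark $a/a_0$ by a landmark that is at least $2(a/a_0)^2$. By Lemma 6, there are at most $\nu$ consecutive acceptances.

At a reset put $\beta_0=\log(\mu/a_0)$ and $\beta=\log(\mu/a)\ge0$. Both are logarithms of landmarks, and $\beta$ becomes the next $\beta_0$. We have $\beta\le\beta_0-1$ because $a\ge2a_0$. By (14), we also have $2\beta<\beta_0+\log(2H)$.

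As long as $\beta_0\ge2\log(2H)$, it follows that $\beta<\frac34\beta_0$. Three such resets more than halve $\beta_0$. Lemma 6, applied to every third one in reverse order, shows that there are at most $3\nu$ of them. At most $2\log(2H)$ further resets can follow. □

**Procedure SOLVEMCP**

**Input:** The data of Problem MCP, with $X$ nonempty and bounded.

**Output:** An optimal solution.

**Step 0:** [Initialization]. Let $V=V_0$ consist of one vertex of $X$.

**Step 1:** [Estimation]. Obtain $\bar\mu=\bar\mu(V)$ and $\bar\mu_0=\bar\mu(V_0)$ from IMPROVE. Compute by (7) the corresponding vectors $\bar u$ for $z(V)$ and $\bar u^0$ for $z(V_0)$.

**Step 2:** [Extrapolation]. Set
$$w_e=2M\bar u_e^2/\bar u_e^0,\qquad\rho=M\bar\mu^2/\bar\mu_0,\qquad\sigma=4mM^3\rho .$$

**Step 3:** [Jump]. Compute the solution $z$ of (8). If $P(z,2\gamma m\sigma)$ is infeasible, go to Step 5. Otherwise let $x$ be an optimal solution of it, and set $V'=[x]$.

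**Step 4:** [Improvement and test]. Replace $V'$ by $(V')^+$ a total of $2H\lceil\log(2m^2M^8)\rceil$ times. Call IMPROVE once more to obtain $\bar\mu(V')$. If $\bar\mu(V')\le\rho/(2M^3)$, set $V=V'$ and go to Step 1.

**Step 5:** [New reference]. Set $V_0=V$ and go to Step 1. □

The procedure can halt only in Step 0 of IMPROVE, so its output is optimal. A *round* is one pass beginning at Step 1. It *succeeds* if the test in Step 4 is passed, and it *fails* if Step 5 is reached.

**Lemma 8.** *SOLVEMCP halts within $(m\nu+1)(\nu+1)$ rounds.*

**Proof.** Consider a round in which it does not halt. Let $\mu=\mu(V)$ and $\mu_0=\mu(V_0)$, which are positive. By (13), Lemma 4(iii) and $2H\le M$,
$$2\hat u_e\le w_e\le2M^3\hat u_e,\qquad\hat\mu\le\rho\le M^3\hat\mu. \tag{15}$$

We first show that the round succeeds in Case 1 of Section 3. In that case $x^*\le w$ and $w^Ts^*\le4mM^3\hat\mu\le\sigma$. By Lemmas 5 and 4(i), the linear program in Step 3 is feasible, and the state it produces has gap at most
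$$2\gamma Km\sigma=8\gamma Km^2M^3\rho\le m^2M^4\rho .$$
By (13), every $2H$ improvements at least halve the gap. Step 4 therefore reaches $\mu(V')\le\rho/(2M^4)$. Then $\bar\mu(V')\le\rho/(2M^3)$, as required.

In any successful round, (13) and (15) give $0<\mu(V')\le\hat\mu/2$, that is,
$$\mu_0/\mu(V')\ge2(\mu_0/\mu)^2 .$$
By induction, $\mu\le\mu_0$ always holds and neither gap ever increases. The ratio $\mu_0/\mu(V')$ is a landmark, so by Lemma 6 there are at most $\nu$ consecutive successes.

A failed round must be in Case 2. Charge it to an error ratio $\mathcal R$ satisfying (12). The number $\mathcal R(\mu_0)$ is a landmark greater than 2. At the next failure charged to $\mathcal R$, the reference gap $\mu_0'$ is at most $\mu$, so $\mathcal R(\mu_0)\ge\mathcal R(\mu_0')^2$. Lemma 6, applied in reverse order, allows at most $\nu$ failures for each error ratio. Hence there are at most $m\nu$ failures in all. □

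## 5. Exact Arithmetic and Running Time

Let $\mathbb F_0$ be the field generated by the data. We use two standard algorithms over an ordered field $\mathbb F\subset R$ [4, Chapters 10–13].

**(A)** A real root $\theta$ of a polynomial $f\in\mathbb F[T]$ of degree at most $d$, where $d\ge2$, can be specified by the signs of the derivatives of $f$ at $\theta$. These signs, and the sign at $\theta$ of any polynomial of degree at most $d$, can be found with $d^{O(1)}$ operations in $\mathbb F$.

**(B)** If a polynomial over $\mathbb F$ of degree $d\ge2$ in $n$ variables has a real zero, then one can be found with $d^{O(n)}$ operations in $\mathbb F$. Its coordinates are returned as rational functions of a specified real root of a univariate polynomial of degree $d^{O(n)}$.

We represent elements of $\mathbb F(\theta)$ as quotients of polynomials reduced modulo $f$. By (A), one operation or comparison in $\mathbb F(\theta)$ costs $d^{O(1)}$ operations in $\mathbb F$, whether or not $f$ is irreducible.

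Adjoining roots successively, with degree bounds $d_1,\dots,d_t\ge2$, gives what we call a *tower of degree* $d_1\cdots d_t$. One operation in it costs $(d_1\cdots d_t)^{O(1)}$ operations in $\mathbb F_0$. Two towers are combined by adjoining the roots of the second to the first.

Apart from Lemma 3, the algorithm has two nonlinear tasks. In both, we write $\lambda=\nabla\Psi(y)$ as the polynomial equations
$$r_i^4=(y_i-q_i)^2,\qquad\lambda_i=p\alpha_i(y_i-q_i)r_i^{2p-4}+\partial_ig(y)\qquad(1\le i\le k). \tag{16}$$

The first task is to minimize $\Phi$ on the convex hull of at most $k+2$ vertices $x^j$. The minimizers are the points $\sum_jt_j^2x^j$ obtained from real solutions of (16) together with
$$\sum_jt_j^2=1,\qquad y=\sum_jt_j^2Cx^j,\qquad\lambda^T(Cx^j-y)=h_j^2\ \text{ for all } j .$$

The second task is the strongly convex problem (8). For given $\lambda$, the minimizer $x(\lambda)$ of $\lambda^TCx+\sigma\sum_e(x_e/w_e)^2$ subject to $Ax=b$ is an affine function of $\lambda$, computable by linear algebra. The solution of (8) is $x(\lambda)$ for any real solution of (16) and $y=Cx(\lambda)$.

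Each system is solvable, has $O(k)$ unknowns and has degree $O(p)$. Summing the squares of its equations and applying (B) solves it with $p^{O(k)}$ operations and one root of degree $p^{O(k)}$.

It remains to check that the towers do not accumulate. A state is a list of bases, and its vertices have coordinates in $\mathbb F_0$. The numbers $a$, $a_0$ and $\bar\mu(V)$ are each determined by two states. We store these states, recompute the numbers when needed, and discard the tower of a point $x$ once $[x]$ has been found.

The largest tower occurs in Steps 1–3 of SOLVEMCP. It involves four states, one solution of (8) and three applications of Lemma 3, so its degree is $p^{O(k)}$. Every linear program has $O(m+k)$ constraints and is solved by running the algorithm of Theorem A in the current tower. It therefore costs $p^{O(k)}m^{O(1)}$ operations in $\mathbb F_0$, as does each of the other subproblems.

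By Lemmas 7 and 8, the number of subproblems is polynomial in $m$, $\nu$, $H$ and $\log M$. Each of these is at most $p^{O(k)}m^{O(1)}$. We have proved the following.

**Theorem 1.** *If $X$ is nonempty and bounded, SOLVEMCP finds an exact optimal solution of Problem MCP with $p^{O(k)}m^{O(1)}$ arithmetic operations and comparisons. The solution is a convex combination of at most $k+1$ vertices. Its coefficients are rational functions of one specified real root of a polynomial over $\mathbb F_0$ of degree $p^{O(k)}$.*

## 6. Extensions and a Lower Bound

We first remove the boundedness assumption. Test whether $X$ is empty, and otherwise take $z\in X$. If $P(z,1)$ is unbounded, then so is MCP, because $D_z\le K$ on $Q(z,1)$. Suppose instead that its optimal value is $\Phi(z)-\delta$.

For $x\in X$ let $d=D_z(x)$ and $t=(1+\gamma d)^{-1/2}$. Lemma 2(i) shows that $z+t(x-z)\in Q(z,1)$, and hence
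$$\Phi(z)-\ell_z(x)\le\delta\sqrt{1+\gamma d}. \tag{17}$$
If $\Phi(x)\le\Phi(z)$, the left side is at least $d$, so $d\le1+2\gamma\delta^2$. We may therefore replace $X$ by
$$X'=\{x\in Q(z,1+2\gamma\delta^2)\mid\ell_z(x)\le\Phi(z)\}.$$

By Lemma 3(ii) and (17), both $D_z$ and $\ell_z$ are bounded on $X'$. Along a ray from $z$ in $X'$, the function $\ell_z$ is thus constant, and the convex function $D_z$ is zero. By Lemma 2(iii), $\Phi$ is constant on the whole line containing the ray. A finite convex function that is constant on a line is constant on every parallel line. So $\Phi$ is invariant under translations by the span $L$ of the recession cone of $X'$.

Use linear programming to find the inequalities of $X'$ whose slack is unbounded, and a recession direction $r$ that increases all these slacks. Deleting these inequalities gives $X'+L$. The set $(X'+L)\cap L^\perp$ is a polytope, since its remaining slacks are bounded and determine the point.

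Take these slacks as variables, and add one variable fixed to 1 to absorb constants. This gives a bounded instance with $O(m+k)$ variables and data in a tower of degree $p^{O(k)}$. Solve it by Theorem 1, and add a large enough multiple of $r$ to return to $X'$.

**Theorem 2.** *For any instance of Problem MCP, one can find an exact optimal solution, or determine that the problem is infeasible or unbounded, with $p^{O(k)}m^{O(1)}$ arithmetic operations and comparisons. The solution is given in a tower of degree $p^{O(k)}$. The optimal value can be compared with a given real number within the same bound.*

Theorem 2 covers circulations on $m$ edges with finite or infinite capacities. With auxiliary variables, counted in $m$, it also covers one-sided deviations $\max\{y_i-q_i,0\}^p$. In the same way, an added maximum of any number of linear functions counts as just one more criterion.

We now show that the dependence on $k$ is of the right order. The *$\tau$-conjecture* [17] asserts that there is a constant $c$ with the following property. A nonzero polynomial in $Z[Y]$ that can be computed from $1$ and $Y$ with $\tau$ additions, subtractions and multiplications has at most $(1+\tau)^c$ distinct integer roots.

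Consider $k$ parallel edges and one return edge with flow fixed to 1, and let the criteria be the flows on the parallel edges. With aspiration levels zero, the compromise problem is
$$\text{minimize } \sum_{i=1}^k\alpha_i|x_i|^p\ \text{ subject to } \sum_ix_i=1,\ x\ge0. \tag{18}$$

**Theorem 3.** *Assume the $\tau$-conjecture, and fix $p\ge3$. Suppose that a deterministic algorithm, using arithmetic operations, comparisons and the constants 0 and 1, decides for all positive reals $\alpha_1,\dots,\alpha_k,t$ whether the optimal value of (18) is at most $t$. Then it needs $2^{\Omega(k)}$ operations in the worst case.*

**Proof.** Let $r=p-1\ge2$, and let $T$ bound the number of operations. Constants below may depend on $p$. The optimal value of (18) is $(\sum_i\alpha_i^{-1/r})^{-r}$. Substituting $\alpha_i=1/a_i$ and $t=h^{-r}$, we can decide whether $\sum_ia_i^{1/r}\ge h$ with $O(T+k)$ operations.

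Run this algorithm on $a_i=b_i^r$ and $h=\sum_ib_i$, where the $b_i$ are positive and algebraically independent. An arbitrarily small increase of $h$ changes the answer. Hence some rational function tested on the computation path vanishes at this input but is not identically zero.

Keeping numerators and denominators separately, we obtain a nonzero $F\in Z[a_1,\dots,a_k,h]$ that is computable with $O(T+k)$ ring operations and satisfies
$$F\Big(b_1^r,\dots,b_k^r,\sum_ib_i\Big)=0. \tag{19}$$
Its degree is $2^{O(T+k)}$. By algebraic independence, (19) is a polynomial identity in $b$.

Let $\zeta$ be a primitive $r$-th root of unity. Then $r/(\zeta-1)\in Z[\zeta]$. For positive integers $n_i$, put $b_i=rn_i/(\zeta-1)$ and
$$G(Y)=F\Big(b_1^r,\dots,b_k^r,\sum_ib_i+rY\Big)\in Z[\zeta][Y].$$
For a subset $I$ of the indices, replace $b_i$ by $\zeta b_i$ in (19) for all $i\in I$. This gives $G(\sum_{i\in I}n_i)=0$.

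To make $G$ nonzero and all $2^k$ subset sums distinct, it suffices that $(n_1,\dots,n_k)$ avoid the zeros of one nonzero polynomial of degree $2^{O(T+k)}$. We can thus choose all $n_i\le2^{O(T+k)}$, and build them from 1 with $O(k(T+k))$ operations.

Write the elements of $Z[\zeta]$ in a fixed integral basis, so that each ring operation costs $O(1)$ operations on coordinates. Some coordinate of $G$ is a nonzero polynomial in $Z[Y]$. It has at least $2^k$ integer roots and is computable with $O(k(T+k))$ operations. The conjecture gives $2^k\le(k(T+k))^{O(1)}$, so $T=2^{\Omega(k)}$. □

The network in (18) can be padded with edges of capacity zero. Consequently, under the $\tau$-conjecture and for fixed $p\ge3$, the optimal value of the $l_p$ compromise problem with $m$ edges and $k=k(m)<m$ criteria can be compared with a threshold in polynomially many operations if and only if $k=O(\log m)$.

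## References

[1] D. Adil, R. Kyng, R. Peng and S. Sachdeva, Iterative refinement for $\ell_p$-norm regression, Proceedings of the 30th ACM-SIAM Symposium on Discrete Algorithms, 2019.

[2] R. Agarwala and D. Fernández-Baca, Solving the Lagrangian dual when the number of constraints is fixed, *Lecture Notes in Computer Science*, Vol. 652, Springer, 1992.

[3] X. Allamigeon, D. Dadush, G. Loho, B. Natura and L.A. Végh, Interior point methods are not worse than simplex, Proceedings of the 63rd IEEE Symposium on Foundations of Computer Science, 2022.

[4] S. Basu, R. Pollack and M.-F. Roy, Algorithms in Real Algebraic Geometry, 2nd edition, Springer, Berlin, 2006.

[5] B. Chazelle and J. Matoušek, On linear-time deterministic algorithms for optimization problems in fixed dimension, *J. Algorithms*, 21 (1996), 579-597.

[6] E. Cohen and N. Megiddo, Algorithms and complexity analysis for some flow problems, *Algorithmica*, 11 (1994), 320-340.

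[7] B. Cui, H. Li and X. Miao, Extending Tardos's theorem to separable convex quadratic programming, arXiv:2610.07465, 2026.

[8] D.S. Hochbaum, Lower and upper bounds for the allocation problem and other nonlinear optimization problems, *Math. Oper. Res.*, 19 (1994), 390-409.

[9] B. von Hohenbalken, Simplicial decomposition in nonlinear programming algorithms, *Mathematical Programming*, 13 (1977), 49-68.

[10] N. Katoh, An efficient algorithm for bicriteria minimum-cost circulation problem, Working Paper WP-87-98, IIASA, Laxenburg, 1987.

[11] Y. Li, J. Tang and C. Fang, Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations, arXiv:2612.15390, 2026.

[12] N. Megiddo, Combinatorial optimization with rational objective functions, *Math. Oper. Res.*, 4 (1979), 414-424.

[13] C.H. Norton, S.A. Plotkin and É. Tardos, Using separation algorithms in fixed dimension, *J. Algorithms*, 13 (1992), 79-98.

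[14] OpenAI, work on strongly polynomial linear programming, 2026, as cited in [11].

[15] T. Radzik, Fractional combinatorial optimization, in Handbook of Combinatorial Optimization, Vol. 1, Kluwer, 1998.

[16] G. Ruhe, Complexity results for multicriterial and parametric network flows using a pathological graph of Zadeh, *Zeitschrift für Operations Research*, 32 (1988), 9-27.

[17] M. Shub and S. Smale, On the intractability of Hilbert's Nullstellensatz and an algebraic version of "NP ≠ P?", *Duke Math. J.*, 81 (1995), 47-54.

[18] S. Toledo, Maximizing non-linear concave functions in fixed dimension, Proceedings of the 33rd IEEE Symposium on Foundations of Computer Science, 1992.

[19] S.A. Vavasis and Y. Ye, A primal-dual interior point method whose running time depends only on the constraint matrix, *Mathematical Programming*, 74 (1996), 79-120.

[20] L.A. Végh, A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives, *SIAM J. Comput.*, 45 (2016), 1729-1761.
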